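# Reducing Label Shift to Supervised Learning with Black Box Predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

Under label shift we have $n$ labeled source examples and $m$ unlabeled target examples, while most learning methods ask for labeled target examples. We show that these can be produced from the available data, and we determine how many. Given a black box predictor with an invertible confusion matrix, Black Box Shift Sampling (BBSS) selects $N$ source examples whose joint law is within total variation $\delta$ of an iid labeled target sample. Every supervised guarantee then holds on the target, at a cost of $\delta$ in probability. For an explicit threshold $N^*$, BBSS reaches $N=(1-\varepsilon)N^*$, and no procedure that sees the target through the predictor reaches $(1+\varepsilon)N^*$. With abundant source data, $N^*=\sigma^2m$, where $\sigma$ is the smallest canonical correlation between label and prediction. The results hold in finite samples. For $k$ roughly balanced classes and fixed $\sigma$ and $\varepsilon$, they require $O(k\log^4(k/\delta))$ examples, although the confusion matrix has $k^2$ unknown entries. We prove that $\Omega(k\log k)$ examples are necessary.

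## 1 Introduction

Suppose that a hospital owns a classifier $f$ and an archive of scans, each labeled with one of a thousand diagnoses. A clinic in another city sees the same diseases in different proportions, and none of its scans are labeled. The clinic would like to train a new model, attach prediction sets to it, and audit its error rates. With a labeled sample of its own patients, it could use standard methods for all three jobs and rely on the standard guarantees. *Can such a sample be assembled from the archive? How large can it be?*

This is the setting of *label shift*: the label distribution moves from $p$ to an unknown $q$, and the law of the features given the label stays fixed. Lipton, Wang and Smola (2018) showed how to estimate $q$ by inverting the confusion matrix of $f$. They called the method Black Box Shift Estimation (BBSE) and proposed it as a general tool for correcting arbitrary models. Guarantees for correction have since been obtained one task at a time. One plugs the estimated weights into a particular method and analyzes that method again.

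A single reduction would serve every task. The obvious attempt is to resample the archive according to an estimate $\hat q$. However, the resulting label frequencies carry the noise of $\hat q$ on top of ordinary sampling noise, so they fluctuate more than those of a real sample. We arrange for the estimation noise to be *part of* the sampling noise. This requires control of its whole $k$-dimensional law, which depends on a confusion matrix that we may have too few examples to learn entry by entry.

Our contributions are as follows.

1. An algorithm, BBSS, that outputs a nearly exact iid labeled target sample of size $(1-\varepsilon)N^*$, for a number of classes nearly linear in the sample size.
2. A matching converse at each instance, including the leading constant.
3. A proof that a logarithmic number of examples per class is necessary.
4. Consequences for learning, prediction sets and testing, with no error term for estimated weights.

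## 2 Prior Work

Work on estimating $q$ includes EM (Saerens et al., 2002), its calibrated versions (Alexandari et al., 2020; Garg et al., 2020), regularized BBSE (Azizzadenesheli et al., 2019) and semiparametric moment matching (Tian et al., 2023). Azizzadenesheli et al. also bound the risk of weighted empirical risk minimization. Maity et al. (2022) give minimax rates for nonparametric classification. For prediction sets, Podkopaev and Ramdas (2021) prove finite-sample coverage with the true weights. Si et al. (2024) and Li, Han and Ma (2026) handle unknown weights through confidence regions. These results concern particular estimators and tasks.

Our question is one of comparing statistical experiments (Blackwell, 1953; Le Cam, 1986). Castelli and Cover (1996) compare labeled and unlabeled examples by Fisher information, for two classes with known densities. Mu et al. (2021) and Li and Liu (2026) rank experiments under repeated and sequential sampling. Other procedures that turn samples into samples include Bernoulli factories (Nacu and Peres, 2005), sampling correctors (Canonne et al., 2018) and sample amplification (Axelrod et al., 2024).

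For fixed $k$ and $n,m\to\infty$, our threshold is the one that Le Cam's local asymptotic theory predicts. The difficulty lies in large $k$ and small $\delta$. Even without nuisance parameters, Carter's (2002) bound on the distance between multinomial and Gaussian experiments is of order $k\log k/\sqrt N$. It needs more than $k^2$ examples and decays polynomially.

We borrow several ideas. Lou et al. (2024) build reductions by truncating signed kernels. The product formula for Poisson processes is a standard source of unbiased estimators (Beskos et al., 2006). Polynomial approximations of matrix square roots are used to sample Gaussians with a given covariance (Chow and Saad, 2014). Our $k\log k$ bound uses the polynomial method (e.g., Wu and Yang, 2016).

## 3 Problem setup

Let $P$ and $Q$ be the source and target laws of $(x,y)$, where $x$ lies in any measurable space and $y\in[k]$ with $k\ge2$. Their label marginals are $p$ and $q$. We observe $n$ iid pairs from $P$ and, independently, $m$ iid features from $Q$. We assume the following.

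- **A.1** The conditional law of $x$ given $y$ is the same under $P$ and $Q$.
- **A.2** All entries of $p$ and $q$ are positive.
- **A.3** We have a fixed predictor $f$ with values in $[k]$ whose confusion matrix $C_{ij}=\mathbb P(f(x)=i\mid y=j)$ is invertible.

These are the assumptions of Lipton et al., except that we also require $q>0$. None of $p,q,C$ is known. A soft predictor fits A.3 if we sample a label from its output and count that randomness as part of $x$.

A **converter** is a randomized map from the source sample and the $m$ target predictions to a list of $N$ pairs, or to a failure symbol. Its **error** is the total variation distance between the law of its output and $Q^{\otimes N}$.

Arithmetic on vectors is coordinatewise, $D_v=\operatorname{diag}(v)$, and $\|\cdot\|$ is the Euclidean or operator norm. Write $C_j$ for column $j$ of $C$, $\mu=Cq$ for the law of a target prediction, and $w=q/p$. Define

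$$
\sigma=\sigma_{\min}\big(D_\mu^{-1/2}CD_q^{1/2}\big),\qquad \kappa=\frac1{\min_j\min(q_j,\mu_j)},\qquad s=\min\Big(m,\frac n{w_{\max}}\Big),\qquad N_0=\sigma^2s .
$$

Thus $\sigma\in(0,1]$ is the smallest canonical correlation between $y$ and $f(x)$ under $Q$. When labels and predictions are roughly balanced, $\kappa$ is of order $k$.

## 4 Main results

Suppose that we reserve $Nq_j$ source examples of class $j$ for the output and run BBSE on the rest. With a Poisson number of target examples, the residual $\hat\mu-\hat Cq$ has covariance

$$
\Omega(N)=\frac{D_\mu}{m}+\sum_j\frac{q_j^2}{np_j-Nq_j}\big(D_{C_j}-C_jC_j^\top\big).
$$

The class counts of a Poisson$(N)$ sample of true labels, divided by $N$, have covariance $D_q/N$. Our threshold is the largest $N$ at which the estimation noise fits inside this sampling noise:

$$
N^*=\sup\big\{0<N<n/w_{\max}\;:\;C^{-1}\Omega(N)C^{-\top}\preceq D_q/N\big\}. \tag{1}
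$$

Since $\Omega$ increases with $N$, the inequality holds for every $N<N^*$.

Throughout, $\varepsilon,\delta\in(0,1/2]$, $L=\log(n/\delta)$, and $K_0$ is a sufficiently large absolute constant.

**Theorem 1 (Conversion).** *Assume A.1–A.3. Let $N\le(1-\varepsilon)N^*$ be an integer such that*

$$
\min\big(N,\;N_0^2/N\big)\;\ge\;(K_0/\varepsilon)^{K_0}\,\kappa L^4. \tag{2}
$$

*Then BBSS, given only the data, $f$, $N$, $\varepsilon$ and $\delta$, has error at most $\delta$.*

For the converse, write $h(P,P')=-\log\int\sqrt{dP\,dP'}$.

**Theorem 2 (Optimality).** *Assume A.1–A.3 and $N_0\ge(K_0/\varepsilon)^{K_0}\kappa$. If $N\ge(1+\varepsilon)N^*$, there is a second label shift instance $(P',Q')$, with prediction law $\mu'$, such that*

$$
Nh(Q,Q')=1,\qquad nh(P,P')+mh(\mu,\mu')\le1-\varepsilon/6. \tag{3}
$$

*Every converter has error at least $\varepsilon^2/2200$ on one of the two instances.*

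Some second instance is needed in any converse, because a converter could have $Q$ built in. By (3), this one is too close to the first for the data to separate them reliably.

**Theorem 3 (A logarithm is necessary).** *There is $c>0$ such that, for every large even $k$, the following holds for a family of instances with $\sigma^2\ge1/5$, $\kappa\le4k/3$ and $w_{\max}\le5/4$. If $m\le ck\log k$ and $N\ge k$, then for any $n$, every converter has error at least $1/3$ on some member.*

**Proposition 4 (The threshold).** *We have*

$$
N_0/3\le N^*\le\min\big(\sigma^2m,\;2\sigma^2n/w_{\min},\;n/w_{\max}\big)\le s .
$$

*As $n\to\infty$, $N^*\to\sigma^2m$. If $p=q$, then $N^*$ is the smaller root of $N(n+m-N)=\sigma^2nm$.*

With abundant source data, then, an unlabeled target example is worth $\sigma^2$ labeled ones, whatever the number of classes. If $n=m$, $\sigma=0.9$ and the shift is slight, then $N^*\approx0.56\,n$.

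Consider condition (2) at $N=\lfloor(1-\varepsilon)N^*\rfloor$. If $w_{\max}/w_{\min}$ is bounded or $m\le n/w_{\max}$, it asks only that each label and each prediction appear polylogarithmically often in a sample of size $N^*$. In general it holds once $\sigma^4s/7$ exceeds its right-hand side. Theorem 3 shows that some such condition is needed: there $N^*$ can be of order $k\log k$, and yet even $k$ examples cannot be produced.

Appendix B proves Theorems 2 and 3, Proposition 4, and Lemmas 5–7. The rest of this section proves Theorem 1. We turn counts into Gaussian vectors, solve the BBSE system so that the answer has a known diagonal covariance, and turn that answer back into counts.

**Conventions.** Set

$$
\rho=1-\varepsilon/2,\qquad \eta=\varepsilon^2/400,\qquad J=\lceil10L\rceil,\qquad \tau^2=\eta^3/J,\qquad \zeta=\frac{\kappa L^4}{\min(N,N_0^2/N)} .
$$

The letter $K$ denotes absolute constants, and $\lesssim$ hides a factor $(K/\varepsilon)^K$. We write $o(1)$ for a quantity whose absolute value is $\lesssim\sqrt\zeta$. We choose $K_0$ last, so that (2) makes each such quantity smaller than $\eta^4$. Each of $N,N_0,s,n$ is at least $\kappa L^4/\zeta$. An event is *likely* if it fails with probability at most $K\delta/n$. Let $n_j$ be the number of source examples in class $j$.

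**A pilot estimate.** Take $J+1$ disjoint batches. Each contains a fraction $\varepsilon/(16(J+1))$, rounded down, of every source class and of the target sample. Let $\hat C_t$ and $\hat\mu_t$ be the empirical versions of $C$ and $\mu$ in batch $t=0,\dots,J$. The pilot iterates

$$
q^{(0)}=0,\qquad q^{(t)}=q^{(t-1)}+\hat C_0^{-1}\big(\hat\mu_t-\hat C_tq^{(t-1)}\big).
$$

**Lemma 5.** *Assume (2) and condition on counts $n_j\ge np_j/2$. Fix at most $n$ vectors $u$. It is likely that $\hat\mu_0=(1+o(1))\mu$ and $q^{(J)}=(1+o(1))q$ coordinatewise, that*

$$
\|D_q^{-1/2}\hat C_0^{-1}D_\mu^{1/2}\|\le2/\sigma,\qquad \|I-D_q^{-1/2}\hat C_0^{-1}CD_q^{1/2}\|=o(1),
$$

*and that $|\langle u,D_q^{-1/2}(q^{(J)}-q)\rangle|\lesssim\|u\|L/\sqrt{N_0}$ for each of the vectors.*

**Between counts and Gaussians.** Let $\phi_V$ be the $\mathcal N(0,V)$ density. For a finite list $b$ of real *marks*, define the function $\Gamma_{b,V}=\prod_l(1-b_l\frac{d}{dg})\phi_V$. For $g\in\mathbb R$ and $v>0$, define $\Psi_{g,v}$ on the nonnegative integers by its generating function. The two transforms are

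$$
\int e^{zg}\,\Gamma_{b,V}(g)\,dg=e^{Vz^2/2}\prod_l(1+zb_l),\qquad \sum_{r\ge0}\Psi_{g,v}(r)z^r=e^{g(z-1)-v(z-1)^2/2}. \tag{4}
$$

Both $\Gamma$ and $\Psi$ have total mass one, but they can take negative values. A superscript $+$ denotes the positive part, normalized to a probability distribution.

Consider a finite Poisson process of items. Each item has a row $i\in[k]$, a column $j\in[k]$, a row mark $b$ and a column mark $b'$. Call a number $V_i$ *admissible* for row $i$ if

$$
\mathbb E\sum_{\text{row }i}b^2\le(1-\eta)V_i\qquad\text{and}\qquad b^2\le\frac{\eta^6V_i}{K_1L}\ \text{ for every possible mark in the row.}
$$

Here $K_1$ is a large absolute constant. Admissibility for columns is defined in the same way.

**Lemma 6.** *Let $V_i$ and $V_j'$ be admissible. Given the items, draw $Z_i$ from $\Gamma^+$ with the marks of row $i$ and variance $V_i$. Draw $U_j$ from $\Gamma^+$ with the marks of column $j$ and variance $V_j'$. Make all draws independently. Then $(Z,U)$ is within total variation $(\delta/n)^2$ of the Gaussian vector with*

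$$
\mathbb EZ_i=\mathbb E\sum_{\text{row }i}b,\qquad \mathbb EU_j=\mathbb E\sum_{\text{column }j}b',\qquad \operatorname{Cov}(Z_i,U_j)=\mathbb E\sum_{\text{cell }(i,j)}bb',
$$

*$\operatorname{Cov}Z=\operatorname{diag}(V_i)$ and $\operatorname{Cov}U=\operatorname{diag}(V'_j)$. The same holds for rows alone or columns alone.*

Only the rows and columns need to be well populated. Almost all cells may be empty.

**Lemma 7.** *Let $g\sim\mathcal N(\lambda,v)$, where $0<v\le(1-\eta)\lambda$ and $\lambda\ge K_1\eta^{-6}L$. A draw from $\Psi^+_{g,v}$ is within total variation $(\delta/n)^2$ of $\mathrm{Poi}(\lambda)$.*

**Solving an unknown system with known noise.** Passing noise through an unknown matrix gives it an unknown covariance. The next lemma uses further noisy products with the same matrix to cancel this dependence.

**Lemma 8.** *Let $G$ be a $k\times k$ matrix with $\|I-G\|\le\eta/6$. Suppose that oracles $\mathcal O(v)$ and $\mathcal O^\top(v)$ return $Gv$ and $G^\top v$ plus fresh $\mathcal N(0,\tau^2I)$ noise. There is a procedure with $2J+1$ oracle calls, and no other knowledge of $G$ or $\Delta$, that maps $z\sim\mathcal N(G\Delta,I)$ to*

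$$
v_0=Hz+\text{independent centered Gaussian noise},
$$

*where $\|H-G^{-1}\|$ and $\|\operatorname{Cov}v_0-(1+5\eta)I\|$ are at most $K2^{-J}$. Each query is Gaussian, with covariance at most $KI$ and mean $M\Delta$. Here $\|M\|\le K$, and $M$ depends only on $G$ and the index of the query.*

*Proof.* Put $F=(I-G^\top G)/\eta$, so that $\|F\|\le1/2$. Define the polynomial

$$
\varphi(\theta)=(1-\eta\theta+\tau^2)\Big(\sum_{t<J}\eta^t\theta^t\Big)^2+\frac{\tau^2}{\eta^2}(2-\eta\theta)\sum_{t<J}\theta^{2t}.
$$

On the closed unit disc, the first term is within $1.5\eta$ of $1$ and the second has modulus at most $2.5\eta$. Hence $\gamma=\sqrt{1+5\eta-\varphi}$ is analytic there and bounded by $1$. Its Taylor coefficients $\gamma_t$ are real and satisfy $|\gamma_t|\le1$.

Draw $\xi\sim\mathcal N(0,I)$, and set $z'=\mathcal O^\top(z)$ and $v_J=0$. For $t=J-1,\dots,0$, compute

$$
v_t=\eta^{-1}\big(v_{t+1}-\mathcal O^\top(\mathcal O(v_{t+1}))\big)+\eta^tz'+\gamma_t\xi .
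$$

The first term equals $Fv_{t+1}+e_t$, where $e_t$ is fresh Gaussian noise with covariance $\tau^2\eta^{-2}(2I-\eta F)$. Therefore

$$
v_t=\sum_{r=t}^{J-1}F^{r-t}\big(\eta^rz'+\gamma_r\xi+e_r\big).
$$

Since $\|F\|\le1/2$, this proves the claims about the queries $z$, $v_t$ and $\mathcal O(v_t)$. It also gives $H=\sum_{t<J}(\eta F)^tG^\top=(I-(\eta F)^J)G^{-1}$. Finally, $\operatorname{Cov}z'=(1+\tau^2)I-\eta F$, so

$$
\operatorname{Cov}v_0=\varphi(F)+\Big(\sum_{t<J}\gamma_tF^t\Big)^2 .
$$

This is within $K2^{-J}$ of $\varphi(F)+\gamma(F)^2=(1+5\eta)I$. ∎

---

**Algorithm 1: Black Box Shift Sampling**

Every step takes examples that have not yet been used. The algorithm fails if a step cannot be carried out.

1. Run the pilot twice. Keep $\hat C=\hat C_0$, $\tilde\mu=\hat\mu_0$ and $\tilde q=q^{(J)}$ from the first run, and $\hat q=q^{(J)}$ from the second. Set $a_j=\rho n_j-N\tilde q_j$ and
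$$
S=(1+10\eta)\operatorname{diag}\Big(\frac{\rho\tilde q}N+\frac{\tilde q^2}a\Big),\qquad B=S^{-1/2}\hat C^{-1},\qquad W=\operatorname{diag}\Big(\frac{\hat q^2}a\Big),
$$
$$
\tilde\omega=\hat C\Big(\frac{\tilde q}{\rho m}+\frac{\tilde q^2}a\Big),\qquad V=(1+4\eta)D_{\tilde\omega}+\frac{\eta}{\|B\|^2}I,\qquad \Sigma=(1+5\eta)S-(1-2\eta)W .
$$

2. Take $\mathrm{Poi}(a_j)$ source examples of each class $j$, with row $f(x)$, column $j$, and marks $b=-\hat q_j/a_j$ and $b'=\hat q_j/a_j$. Take $\mathrm{Poi}(\rho m)$ target examples, with row $f(x)$, column $1$, and marks $b=1/(\rho m)$ and $b'=0$. Draw $(Z,U)$ as in Lemma 6, with variances from the diagonals of $V$ and $(1+2\eta)W$.

3. Set $z=BZ+\mathcal N(0,I-BVB^\top)$. Compute $v_0$ by Lemma 8, using the oracles below. Put $\check q=S^{1/2}v_0+U$.

4. Let $N_1=(1+\varepsilon/8)N$. For each $j$, draw a count from $\Psi^+_{g,v}$ with $g=N_1\check q_j$ and $v=N_1^2\Sigma_{jj}$, and list label $j$ that many times. Shuffle the list and keep its first $N$ labels.

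5. Output, for each kept label, a source example with that label.

*Oracles.* Let $\lambda=\frac{\varepsilon}{16(2J+1)}\min_jn_j/\tilde q_j$. Each call takes $\mathrm{Poi}(\lambda\tilde q_j)$ source examples of each class $j$, with row $i=f(x)$ and column $j$.

- For $\mathcal O(v)$, put $r=S^{1/2}v$ and $\beta=\|r/\tilde q\|_\infty$. Apply Lemma 6 to the rows, with marks $r_j/(\lambda\tilde q_j)$ and variances $4\beta^2\tilde\mu_i/\lambda$. Multiply the result by $B$.
- For $\mathcal O^\top(v)$, put $r=B^\top v$. Apply Lemma 6 to the columns, with marks $r_i/(\lambda\tilde q_j)$ and variances $2\|r\|_\infty^2/(\lambda\tilde q_j)$. Multiply the result by $S^{1/2}$.

If $v=0$, take the result to be zero. In every case the Gaussian covariance given by Lemma 6 is known. Add independent Gaussian noise to raise it to $\tau^2I$.

---

*Proof of Theorem 1.* Extend each source class and the target sample to an infinite iid sequence, independent of the counts $n_j$. We analyze the algorithm on these sequences and check at the end that it stays within the real data.

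**The pilot.** It is likely that $n_j=(1+o(1))np_j$ and that the conclusions of Lemma 5 hold for both runs. We specify the vectors for the second run below.

Put $N'=N/\rho^2<N^*$ and $\bar a=\rho np-Nq$. Then

$$
\bar a=\rho\big[\rho(np-N'q)+(1-\rho)np\big],
$$

so $\bar a\ge\rho(np-N'q)$ and $\bar a\ge\varepsilon np/3$. It follows that $a=(1+o(1))\bar a$ and $q_j/\bar a_j\le3/(\varepsilon s)\le3/(\varepsilon N)$. Consequently $q_j/N\lesssim S_{jj}\lesssim q_j/N$. Writing $G=BCS^{1/2}$, Lemma 5 gives

$$
\|I-G\|=o(1),\qquad \|BD_\mu^{1/2}\|^2\lesssim N/\sigma^2,\qquad \|B\|^2\lesssim\kappa N/\sigma^2. \tag{5}
$$

Let $\bar r=q/(\rho m)+q^2/\bar a$ and $\bar\omega=C\bar r$. Since $\bar a\ge\rho(np-N'q)$,

$$
D_{\bar\omega}-C\operatorname{diag}(q^2/\bar a)C^\top\preceq\Omega(N')/\rho .
$$

Applying (1) at $N'$ gives

$$
C^{-1}D_{\bar\omega}C^{-\top}\preceq\operatorname{diag}\Big(\frac{\rho q}N+\frac{q^2}{\bar a}\Big)\preceq\frac{1+o(1)}{1+10\eta}\,S. \tag{6}
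$$

**The variances in step 2.** Let $V_0=\eta/\|B\|^2$. By (5) and $N\le s$, we have $V_0\gtrsim N_0/(\kappa s^2)\ge L^4/(\zeta s^2)$. Each coordinate of $\hat C\bar r$ is a sum of independent nonnegative terms of size $\lesssim L/s^2$, and $\tilde\omega=(1+o(1))\hat C\bar r$. By Bernstein's inequality, it is likely that

$$
|\tilde\omega_i-\bar\omega_i|\le\eta\bar\omega_i+o(1)V_0\quad\text{for all }i.
$$

Hence

$$
(1+2.5\eta)\bar\omega_i+V_0/2\le V_{ii}\le(1+6\eta)\bar\omega_i+2V_0. \tag{7}
$$

The marks in row $i$ have size $\lesssim1/s$, and their expected sum of squares is $(1+o(1))\bar\omega_i$. So $V_{ii}$ is admissible. In column $j$ the expected sum of squares is $W_{jj}$, and the nonzero marks satisfy $b'^2=W_{jj}/a_j$ with $a_j\gtrsim L^4/\zeta$. So the column variances are admissible too.

By (5)–(7),

$$
\|BVB^\top\|\le(1+o(1))\frac{1+6\eta}{1+10\eta}+2\eta\le1,
$$

so the noise added in step 3 exists.

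**The ideal process.** Condition on the counts and both pilots. In the *ideal process*, $(Z,U)$ is exactly the Gaussian vector of Lemma 6, and the oracles are exactly those of Lemma 8. Then

$$
\mathbb EZ=C(q-\hat q),\qquad \mathbb EU=\hat q,\qquad \operatorname{Cov}(Z,U)=-CW .
$$

Thus $z\sim\mathcal N(G\Delta,I)$, where $\Delta=S^{-1/2}(q-\hat q)$ and $\|\Delta\|^2\le N$. Also

$$
\operatorname{Cov}(v_0,S^{-1/2}U)=-HGS^{-1}W,\qquad W\preceq S.
$$

By Lemma 8, the vector $S^{-1/2}\check q=v_0+S^{-1/2}U$ is Gaussian. Its mean is within $K2^{-J}\sqrt N$ of $S^{-1/2}q$. Its covariance is within $K2^{-J}$ of

$$
(1+5\eta)I+(1+2\eta)S^{-1}W-2S^{-1}W=S^{-1}\Sigma\succeq5\eta I .
$$

Now $2^{-J}\le(\delta/n)^6$, and $k,N,1/\eta\le n$. Pinsker's inequality therefore puts $\check q$ within total variation $\delta/n$ of $\mathcal N(q,\Sigma)$.

**The oracles.** The squared marks in a row of $\mathcal O$ have expected sum at most $\beta^2(C\tilde q)_i/\lambda$, which is at most half the chosen variance. The squared marks in a column of $\mathcal O^\top$ also have expected sum at most half the variance. In both cases the ratio of variance to squared mark is $\gtrsim\lambda/\kappa\gtrsim L^3/\zeta$, because $\lambda\gtrsim s/L$. So Lemma 6 applies, and the Gaussian means are $Gv$ and $G^\top v$.

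It remains to check that the covariance can be raised to $\tau^2I$. Let $\mathcal U$ consist of the $k$ coordinate vectors and the $k$ normalized columns of $B$. Put $|v|_*=\max_{u\in\mathcal U}|\langle u,v\rangle|$. For $\mathcal O$ we have $\beta^2\lesssim\kappa|v|_*^2/N$. For $\mathcal O^\top$ we have $\|r\|_\infty\le\|B\|\,|v|_*$. By (5), in either case the covariance before the added noise has norm

$$
\lesssim|v|_*^2\,\kappa L/N_0. \tag{8}
$$

An ideal query has mean $M\Delta$, where $M$ depends only on the counts and the first pilot. Apply Lemma 5 to the second pilot with the vectors $D_q^{1/2}S^{-1/2}M^\top u$, for all these $M$ and all $u\in\mathcal U$. There are at most $2k(2J+1)\le n$ of them, each of norm $\lesssim\sqrt N$. Together with Gaussian tail bounds, this makes it likely that every ideal query satisfies $|v|_*^2\lesssim L+L^2N/N_0$. Then (8) is $\lesssim\zeta/L$, and so is at most $\tau^2$.

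We can therefore couple the actual and ideal processes one call at a time. Each of the $2J+2\le n$ uses of Lemma 6 costs at most $(\delta/n)^2$, so it is likely that the processes agree.

**The labels.** From the definitions,

$$
\Sigma_{jj}\le\frac{\rho q_j}N+20\eta\Big(\frac{q_j}N+\frac{q_j^2}{\bar a_j}\Big)\le\Big(\rho+\frac{100\eta}\varepsilon\Big)\frac{q_j}N=\Big(1-\frac\varepsilon4\Big)\frac{q_j}N .
$$

Under $\mathcal N(q,\Sigma)$, the variables $N_1\check q_j$ are independent. They have means $N_1q_j\ge L^4/\zeta$ and variances at most $(1-\eta)N_1q_j$. By Lemma 7, the counts in step 4 are within $\delta/n$ of independent $\mathrm{Poi}(N_1q_j)$ variables. The total of such variables is likely to be at least $N$, and given the total, the shuffled labels are iid from $q$. By A.1, step 5 turns these labels into iid draws from $Q$.

**The supply of data.** The pilots use at most $\varepsilon n_j/8$ examples of class $j$. It is likely that the oracles use at most $\varepsilon n_j/8$, and that steps 2 and 5 together use at most $a_j+Nq_j+o(1)n_j=(\rho+o(1))n_j$. The total is below $n_j$. It is also likely that at most $\varepsilon m/8+(\rho+o(1))m<m$ target examples are used.

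All the errors sum to at most $K\delta/n\le\delta$. ∎

## 5 Application of the results

In this section the hypotheses of Theorem 1 hold.

### 5.1 Correcting an arbitrary learner

Total variation does not increase under processing, which gives the following.

**Corollary 9.** *Run any randomized algorithm on the output of BBSS. The probability of every event differs by at most $\delta$ from its value on $N$ iid labeled target examples.*

The algorithm need not accept weights, be stable, or minimize a loss. This matters for overparameterized networks, on which importance weights can lose their effect (Byrd and Lipton, 2019).

For example, take a class of predictors whose error sets have VC dimension $d$. With probability $1-2\delta$, unweighted empirical risk minimization on the converted sample has excess target risk $O\big(\sqrt{(d+\log(1/\delta))/N}\big)$. There is no additional term for estimating $k$ weights.

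### 5.2 Prediction sets

Fix a score function, chosen independently of the data, whose distribution under $Q$ is continuous. Split conformal prediction with $N$ iid calibration points has coverage between $1-\alpha$ and $1-\alpha+1/(N+1)$ (Lei et al., 2018). Corollary 9 transfers both bounds.

**Corollary 10.** *If split conformal prediction is calibrated on the output of BBSS, its coverage of a fresh target example lies in*

$$
\Big[1-\alpha-\delta,\;\;1-\alpha+\frac1{N+1}+\delta\Big].
$$

With $\delta=1/N$, the coverage error is at most $2/N$ in either direction, although the weights can be estimated only at a square-root rate.

### 5.3 Detecting shift

Given $O(\sqrt k/t^2)$ labels, one can test whether $q$ equals a reference distribution or is $t$-far from it in total variation (Valiant and Valiant, 2017). Once (2) holds, the same test therefore works without target labels when $s$ is of order $\sqrt k/(\sigma^2t^2)$. Its level and power change by at most $\delta$.

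## 6 Discussion

**What the threshold measures.** The number $N^*$ is the size of a labeled sample that the data can replace for all purposes at once. A particular task may be easier. For instance, learning the class-conditional laws needs no target data.

**Independence.** The guarantee concerns the converted sample by itself. That sample is not independent of the data consumed in producing it. The predictor $f$, and any model to be evaluated on the sample, should be trained separately.

**Computation.** BBSS uses linear algebra on $k\times k$ matrices and $O(kL)$ draws from explicit univariate distributions. We have not optimized its constants, and we report no experiments.

**Future work.** Theorems 1 and 3 leave a gap between $\log k$ and $\log^4k$ examples per class. We also do not know the finite-sample answer when some classes are too rare for (2), or when the converter may use the full vector of soft predictions.

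## A Additional discussion

**How can $N$ be chosen when $N^*$ is unknown?** Suppose that $\sigma^4s/7$ exceeds the right-hand side of (2). After the first pilot, take the largest integer $N\le m$ for which $a_j\ge\varepsilon n_j/4$ for all $j$ and $BVB^\top\preceq I$.

On the likely events in the proof of Theorem 1, the value $\lfloor(1-\varepsilon)N^*\rfloor$ passes both checks, and every value that passes is at most $s$. So the chosen $N$ satisfies (2). A union bound makes (7) hold for all candidates in this range that pass the first check. The rest of the proof uses the hypothesis $N\le(1-\varepsilon)N^*$ only through the two checks, so it applies conditionally on the first pilot.

**Could a converter gain by inspecting the target features?** It could if they carry information about $y$ that $f$ discards. If $y$ and $x$ are independent given $f(x)$, the alternatives in Theorem 2 change the target feature law by a factor that depends only on $f(x)$. Theorem 2 then holds for procedures with full access to the features. Such instances exist for every $(p,q,C)$, so no larger threshold can be guaranteed in terms of these quantities.

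## B Proofs

Write $A=D_\mu^{-1/2}CD_q^{1/2}$. For $g\in\mathbb R^k$, let $\operatorname{Var}_j(g)=g^\top(D_{C_j}-C_jC_j^\top)g$.

### Proof of Proposition 4

The smallest $t$ with $C^{-1}D_\mu C^{-\top}\preceq tD_q$ is $\sigma^{-2}$. If $N\le N_0/3$, then $np_j-Nq_j\ge2sq_j/3$, so $\Omega(N)\preceq\frac5{2s}D_\mu$ and the inequality in (1) holds. Since $\Omega(N)\succeq D_\mu/m$, we have $N^*\le\sigma^2m$. As $n\to\infty$, $\Omega(N)\to D_\mu/m$, which gives the limit.

Choose $c$ with $\sum_jq_jc_j^2=1$ such that $g=C^{-\top}c$ has $\sum_i\mu_ig_i^2=\sigma^{-2}$. For $N<N^*$,

$$
\frac1N\ge g^\top\Omega(N)g\ge\frac{w_{\min}}n\sum_jq_j\operatorname{Var}_j(g)=\frac{w_{\min}}n(\sigma^{-2}-1).
$$

Adding $1/N\ge w_{\min}/n$ gives $N\le2\sigma^2n/w_{\min}$.

If $p=q$, the inequality in (1) reads $\sigma^{-2}\big(\frac1m+\frac1{n-N}\big)-\frac1{n-N}\le\frac1N$. This is equivalent to $N(n+m-N)\le\sigma^2nm$. ∎

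### Proof of Lemma 5

For some $s'\gtrsim s/L$, each batch has at least $s'$ target examples and $l_j\ge s'q_j$ source examples of class $j$. Let $A_t=D_\mu^{-1/2}\hat C_tD_q^{1/2}$. Then $A_t-A$ is a sum of independent centered matrices

$$
\frac{\sqrt{q_j}}{l_j}D_\mu^{-1/2}(\mathbf e_{f(x)}-C_j)\mathbf e_j^\top,
$$

where $\mathbf e_j$ is a coordinate vector. Each has norm at most $2\kappa/s'$. The two variance parameters are at most $\frac1{s'}\max_i\sum_jC_{ij}/\mu_i$ and $\frac1{s'}\max_j\sum_iC_{ij}/\mu_i$. Both are at most $\kappa/s'$.

By the matrix Bernstein inequality, it is likely that $\|A_t-A\|\lesssim L\sqrt{\kappa/s}=o(1)\sigma$ for all $t$. Hence $\|A_0^{-1}\|\le2/\sigma$, and both $E=I-A_0^{-1}A$ and each $I-A_0^{-1}A_t$ have norm $o(1)$. The claim about $\hat\mu_0$ follows from the scalar Bernstein inequality.

Let $\bar q^{(t)}$ follow the pilot recursion on the same batches, but starting from $q$. Then $\|D_q^{-1/2}(q^{(J)}-\bar q^{(J)})\|\le2^{-J}$, so it suffices to study $d_t=D_q^{-1/2}(\bar q^{(t)}-q)$. We have $d_0=0$ and

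$$
d_t=Ed_{t-1}+A_0^{-1}\nu_t,\qquad \nu_t=D_\mu^{-1/2}\big[(\hat\mu_t-\mu)-(\hat C_t-C)\bar q^{(t-1)}\big].
$$

Condition on the earlier batches, and suppose that $|\bar q^{(t-1)}|\le2q$ coordinatewise. For a fixed unit vector $u'$, the variable $\langle u',\nu_t\rangle$ is a sum of independent centered terms. Each is at most $4\sqrt\kappa/s'$ in size, and their total variance is at most $5/s'$. Hence $|\langle u',\nu_t\rangle|\lesssim L/\sqrt s$, except with probability $(\delta/n)^5$.

Apply this in the directions $A_0^{-\top}(E^\top)^ru$, where $r<J$ and $u$ ranges over the given vectors and the coordinate vectors. Summing a geometric series gives $|\langle u,d_t\rangle|\lesssim\|u\|L/\sqrt{N_0}$. For coordinate vectors this yields

$$
|\bar q^{(t)}_j/q_j-1|\lesssim L\sqrt{\kappa/N_0}=o(1),
$$

which is the hypothesis needed at the next step. Induction and a union bound finish the proof. ∎

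### Proof of Lemma 6

First consider one row, rescaled so that $|b|\le1$ and $V\ge K_1\eta^{-6}L\ge(16/\eta)^6$. Write $\Gamma=\Gamma_{b,V}$, $B_1=\sum_lb_l$, $B_2=\sum_lb_l^2$ and $\omega=\mathbb EB_2\le(1-\eta)V$. We show that

$$
\mathbb E\|\Gamma\|_1^2\le1+K\sqrt V\,e^{-\eta^4V/K}. \tag{9}
$$

**Tails.** Let $\Phi$ be the first transform in (4). Put $c=(1-\eta/4)^{-1}$ and

$$
R=\frac1{2\pi}\int e^{-Vu^2}\prod_l(1+cu^2b_l^2)\,du .
$$

For real $|\theta|\le\eta/8$ we have $(1+\theta b_l)^{-2}\le c$ and $\prod_l(1+\theta b_l)\le e^{\theta B_1}$. Plancherel's identity gives

$$
\int e^{2\theta(g-B_1)}\Gamma(g)^2dg=\frac{e^{-2\theta B_1}}{2\pi}\int|\Phi(\theta+iu)|^2du\le e^{V\theta^2}R .
$$

By Cauchy–Schwarz, for $0<\theta\le\eta/8$ and $r\ge0$,

$$
\int_{|g-B_1|\ge r}|\Gamma|\le\sqrt{2R/\theta}\;e^{V\theta^2/2-\theta r}. \tag{10}
$$

**Positivity.** Suppose that $B_2\le(1-\eta/2)V$. Then $cB_2\le(1-\eta/4)V$, so $R\le1$ and $(\log\Phi)''\ge\eta V/4$ on $[-\eta/8,\eta/8]$. Thus every $g$ with $|g-B_1|\le\eta^2V/32$ equals $(\log\Phi)'(\theta)$ for some $\theta$ in this interval. Put $\beta_l=b_l/(1+\theta b_l)$. Fourier inversion gives

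$$
\Gamma(g)=\frac{e^{-\theta g}\Phi(\theta)}{2\pi}\int e^{-Vu^2/2}\prod_l(1+iu\beta_l)e^{-iu\beta_l}\,du .
$$

The modulus of the integrand lies between $e^{-Vu^2/2}$ and $e^{-\eta Vu^2/8}$. Its argument is at most $\frac13|u|^3\sum_l|\beta_l|^3\le V|u|^3$ in absolute value.

The range $|u|\le V^{-1/3}$ therefore contributes at least $0.8V^{-1/2}$ to the real part of the integral. The rest contributes at most $8/(\eta V^{2/3})\le0.5V^{-1/2}$ in absolute value. Hence $\Gamma(g)>0$. Since $\int\Gamma=1$, inequality (10) with $\theta=\eta^2/32$ and $r=\theta V$ yields

$$
\|\Gamma\|_1\le1+(16/\eta)\,e^{-\eta^4V/2048}.
$$

**Atypical rows.** For any marks, (10) with $r=0$ and $\theta=V^{-1/2}$ gives $\|\Gamma\|_1^2\le2e\sqrt VR$. Let $e^t=1+\eta/4$. The Poisson product formula (Appendix C) gives

$$
\mathbb E\Big[e^{tB_2}\prod_l(1+cu^2b_l^2)\Big]\le\exp\big(\omega(e^t-1)+ce^t\omega u^2\big).
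$$

Here $ce^t\omega\le(1-\eta/2)V$ and $\omega(e^t-1)-t(1-\eta/2)V\le-\eta^2V/16$. Bound the indicator of $B_2>(1-\eta/2)V$ by $e^{t(B_2-(1-\eta/2)V)}$ and integrate over $u$. This gives

$$
\mathbb E\big[R;\;B_2>(1-\eta/2)V\big]\le e^{-\eta^2V/16},
$$

and (9) follows. For large $K_1$, its right-hand side is at most $1+(\delta/n)^5$.

**The whole table.** Form the product of the $2k$ signed densities $\Gamma$, and average it over the items. The rows are mutually independent, and so are the columns. By Cauchy–Schwarz and (9),

$$
\mathbb E\prod\|\Gamma\|_1\le\big(1+(\delta/n)^5\big)^k\le1+(\delta/n)^2,
$$

so the average is a finite signed measure. By (4) and the product formula, its transform at imaginary arguments $(z,z')$ is

$$
\exp\Big(\tfrac12\sum_iV_iz_i^2+\tfrac12\sum_jV_j'z_j'^2+\mathbb E\sum_{\text{items}}\big[(1+z_ib)(1+z_j'b')-1\big]\Big).
$$

The exponent is exactly quadratic, and this is the transform of the stated Gaussian. Its covariance is positive definite by admissibility.

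Finally, $\|\Gamma-\Gamma^+\|_1=\|\Gamma\|_1-1$. Expanding the product shows that replacing each $\Gamma$ by $\Gamma^+$ changes it by at most $\prod\|\Gamma\|_1-1$ in $L^1$. Taking expectations proves the lemma. ∎

### Proof of Lemma 7

Averaging the second transform in (4) over $g$ gives $e^{\lambda(z-1)}$. Thus $\mathbb E\Psi_{g,v}=\mathrm{Poi}(\lambda)$, and the distance in the lemma is at most $\mathbb E\|\Psi_{g,v}\|_1-1$.

On the circle $|z|=1+t$, put $u=1-\operatorname{Re}z\ge-t$. The logarithm of the modulus of the generating function is $-(g-v)u-vu^2+vt+vt^2/2$. Cauchy's estimate gives

$$
|\Psi_{g,v}(r)|\le(1+t)^{-r}\exp\Big(t\max(g,v)+\frac{vt^2}2+\frac{(v-g)_+^2}{4v}\Big). \tag{11}
$$

Suppose that $g\ge(1-\eta/2)\lambda$, so that $g-v\ge\eta g/2$. We have $\Psi_{g,v}(r)=e^{-g-v/2}h_r/r!$, where $h_0=1$, $h_1=g+v$, and

$$
h_{r+1}=(g+v)h_r-vrh_{r-1}.
$$

By induction, $h_{r+1}\ge(g+v)h_r/2>0$ as long as $4vr\le(g+v)^2$. Also

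$$
\frac{(g+v)^2}{4v}=g+\frac{(g-v)^2}{4v}\ge g(1+2t)\qquad\text{for }t=\eta^2/32 .
$$

So negative values occur only at $r>g(1+2t)$. By (11), their total mass is at most $(2/t)e^{-g(t^2-t^3)}\le(2/t)e^{-\lambda t^2/4}$.

If instead $g<(1-\eta/2)\lambda$, then (11) with $t=1/\lambda$ gives $\|\Psi_{g,v}\|_1\le e^2(1+\lambda)e^{(g-\lambda)^2/(4v)}$. Integrating against the Gaussian density over this range gives at most $K\lambda e^{-\eta^2\lambda/16}$. For large $K_1$, the two cases together contribute at most $(\delta/n)^2$. ∎

### Proof of Theorem 2

The affinity $e^{-h}$ is multiplicative over independent samples and does not decrease under processing. It changes by at most $\sqrt{2\delta}$ when one argument moves by $\delta$ in total variation. If (3) holds and a converter has error at most $\delta$ on both instances, then

$$
e^{-1+\varepsilon/6}\le e^{-1}+2\sqrt{2\delta},
$$

which gives $\delta\ge\varepsilon^2/2200$.

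It remains to construct $Q'$. In both cases below, $P'$ has label marginal $p$ and the class-conditional laws of $Q'$. Put $N'=(1+\varepsilon/2)N^*$, so that $N'/N\le1-\varepsilon/3$.

**Case 1: $N'\ge(1-\varepsilon/6)n/w_{\max}$.** Let $j$ maximize $w_j$, and pick $j'\ne j$. Obtain $Q'$ from $Q$ by changing label $j'$ to $j$ with probability $t<1$. The feature law is unchanged. The quantity $h(Q,Q')$ is continuous in $t$ and vanishes at $t=0$. Its limit as $t\to1$ is at least $q_{j'}/2>1/N$. So we can choose $t$ with $Nh(Q,Q')=1$.

Only the conditional law of class $j$ changes. Let $1-d$ be the affinity between its old and new versions. Then $1-e^{-h(P,P')}=p_jd$ and $1-e^{-h(Q,Q')}\ge q_jd$. By convexity, $h(P,P')\le h(Q,Q')/w_{\max}$. Therefore $nh(P,P')\le n/(w_{\max}N)\le1-\varepsilon/6$.

**Case 2: $N'<(1-\varepsilon/6)n/w_{\max}$.** In this case put $a_j=np_j-N'q_j\ge\varepsilon sq_j/6$. Since $N'>N^*$, the top eigenvalue $\Lambda$ of

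$$
D_q^{-1/2}C^{-1}\Omega(N')C^{-\top}D_q^{-1/2}
$$

exceeds $1/N'$. All its eigenvalues are at least $1/m$, and $\sqrt q$ is an eigenvector with eigenvalue $1/m$. So we may take a top unit eigenvector $D_q^{1/2}c$ with $\sum_jq_jc_j=0$. With $g=C^{-\top}c$, we have

$$
\Omega(N')g=\Lambda CD_qc,\qquad g^\top\Omega(N')g=\Lambda .
$$

Define

$$
u(i,j)=\Lambda c_j-\frac{q_j}{a_j}(g_i-c_j),\qquad dQ'=\big(1+t\,u(f(x),y)\big)\,dQ .
$$

Then $\mathbb E_Q[u\mid y=j]=\Lambda c_j$, and the eigenvalue equation gives $\mathbb E_Q[u\mid f(x)=i]=g_i/m$. The likelihood ratios of $\mu'$ and $P'$ are therefore

$$
1+\frac{tg_i}m\qquad\text{and}\qquad 1+\frac{t(u-\Lambda c_j)}{1+t\Lambda c_j}.
$$

Put $R=\sum_jq_j(q_j/a_j)^2\operatorname{Var}_j(g)$. Then $\mathbb E_Qu^2=\Lambda^2+R$. Using $np_j=a_j+N'q_j$, we also have

$$
\frac1m\sum_i\mu_ig_i^2+\sum_jnp_j\Big(\frac{q_j}{a_j}\Big)^2\operatorname{Var}_j(g)=\Lambda+N'R\le N'(\Lambda^2+R). \tag{12}
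$$

Restrict to $t\ge0$ with $Nt^2(\Lambda^2+R)\le16$. Then $t\Lambda\le4/\sqrt N$ and $t\le4\sqrt{N'}\le4\sqrt{2s}$. Since $|c_j|\le\sqrt\kappa$ and $|g_i|\le\sqrt\kappa/\sigma$,

$$
\|tu\|_\infty\le\chi:=K\varepsilon^{-1}\sqrt{\kappa/N_0}.
$$

By hypothesis $\chi$ is small, so $Q'$ is a probability law.

A likelihood ratio $1+r$ with $\|r\|_\infty=O(\chi)$ has $h=(1+O(\chi))\,\mathbb Er^2/8$. By continuity we can choose $t$ in the allowed range with $Nh(Q,Q')=1$. Then (12) gives

$$
nh(P,P')+mh(\mu,\mu')\le(1+O(\chi))N'/N\le1-\varepsilon/6. \qquad∎
$$

### Proof of Theorem 3

Group the labels into $k/2$ pairs, each with a plus label and a minus label. The feature is the prediction itself. It equals the label with probability $3/4$ and the label's partner otherwise. Let $p$ be uniform. Give the labels of pair $j$ target probabilities $(1\pm\theta_j)/k$, where $\theta_j\in[0,1/4]$.

Then $\sigma^2=\min_j(1-\theta_j^2)/(4-\theta_j^2)\ge1/5$, and the bounds on $\kappa$ and $w_{\max}$ hold. The source law does not depend on $\theta$. Within pair $j$, predictions are plus or minus with probabilities $(1\pm\theta_j/2)/2$.

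**The prior.** Let $d=\lfloor(\log k)/16\rfloor$. Lagrange interpolation gives a signed measure $\nu$ on the points $l/(4d)$, $0\le l\le d$, such that $\int\pi\,d\nu=\pi(2)$ for every polynomial $\pi$ of degree at most $d$. Its total absolute mass satisfies

$$
M:=\|\nu\|_1\le\sum_{l=0}^d\frac{(8d)^d}{l!\,(d-l)!}\le44^d\le k^{1/4}.
$$

Draw the $\theta_j$ independently from $|\nu|/M$, and let $\iota_j$ be the sign of $\nu$ at $\theta_j$. Then $\mathbb E[\iota_j\theta_j]=2/M$.

For a list of labeled examples, let $T_j$ be the sign of its first label from pair $j$, or $0$ if there is none. Define $\Theta=\frac2k\sum_j\iota_jT_j$. A failure counts as an empty list.

**A true sample.** The set of pairs that appear is independent of $\theta$. Each pair appears with probability at least $1-e^{-2}$, and these events are negatively correlated. So at least $86\%$ of the pairs appear, with probability tending to one as $k\to\infty$. Given this set, the corresponding terms $\iota_jT_j$ are independent with mean $2/M$. Since $M\le k^{1/4}$, Chebyshev's inequality gives $\mathbb P(\Theta\ge1.7/M)\to1$.

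**A converted sample.** Given the data and the converter's randomness, the $T_j$ are fixed and the $\theta_j$ are independent. So with probability tending to one,

$$
\Theta\le\bar\Theta+\frac{0.1}M,\qquad\text{where}\quad\bar\Theta=\frac2k\sum_j\big|\mathbb E[\iota_j\mid\text{data}]\big| .
$$

Let $m_j\sim\mathrm{Bin}(m,2/k)$ count the predictions in pair $j$. It is independent of $\theta$. Given $m_j\le d$, each sign sequence $z$ has a probability $\pi_z(\theta_j)$ that is a polynomial of degree at most $d$. At $\theta_j=2$, this polynomial equals $1$ for the all-plus sequence and $0$ for every other sequence. Hence

$$
\mathbb E\Big[\big|\mathbb E[\iota_j\mid\text{data}]\big|\;\Big|\;m_j\Big]=\frac1M\sum_z\Big|\int\pi_z\,d\nu\Big|=\frac1M .
$$

For small $c$, we have $\mathbb P(m_j>d)\le(2em/(kd))^d\le100^{-d}\le0.44^d/M$. Markov's inequality now gives $\limsup\mathbb P(\Theta\ge1.7/M)\le1/1.6=5/8$.

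For large $k$, the two probabilities differ by more than $1/3$ on average over $\theta$, and therefore for some $\theta$. ∎

## C Concentration inequalities

**Bernstein's inequality** (Tropp, 2012). Let $X_l$ be independent centered $d_1\times d_2$ matrices with $\|X_l\|\le R$. Let $v$ bound both $\|\sum_l\mathbb EX_lX_l^\top\|$ and $\|\sum_l\mathbb EX_l^\top X_l\|$. Then for $t\ge0$,

$$
\mathbb P\Big(\Big\|\sum_lX_l\Big\|\ge t\Big)\le(d_1+d_2)\exp\Big(-\frac{t^2/2}{v+Rt/3}\Big).
$$

The scalar case is $d_1=d_2=1$. By a limit of binomials, it also covers a centered $\mathrm{Poi}(\lambda)$ variable, with $v=\lambda$ and $R=1$.

**Poisson product formula.** For a Poisson process $(b_l)$ with finite intensity measure and a bounded complex function $\psi$,

$$
\mathbb E\prod_l\psi(b_l)=\exp\Big(\mathbb E\sum_l\big(\psi(b_l)-1\big)\Big).
$$

This follows by conditioning on the number of points.
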